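\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{rem}{Remark}
\newtheorem{teo}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\BB}{\mathcal B}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\SE}{\operatorname{SE(3)}}
\newcommand{\SO}{\operatorname{SO(3)}}
\newcommand{\SU}{\operatorname{SU(2)}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\cn}{\operatorname{cn}}

\begin{document}

\title{Shortest Closed Motions with a Given Odometer Reading in the
Sub-Riemannian Problem on $\SE$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rigid body in $\R^3$ may move both ways along its axis, pitch and yaw. We find all motions of least sub-Riemannian length that restore its position and axis, with a prescribed signed distance travelled and a prescribed final roll angle. Up to similarity, their front tracks form one family of closed Kirchhoff rods, joining Euler's figure-eight to the circle. When the roll angle is free, the optimum jumps from the figure-eight to the circle at a single critical distance.
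\end{abstract}

\section{Introduction}\label{sec:1}
This paper deals with an isoperimetric question for the sub-Riemannian (SR) structure on the group $\SE$ studied in~\cite{DGDM,MP}. The structure describes an aircraft that can fly forward and backward, pitch and yaw, but has no roll control. Equip it with an odometer that runs backward in reverse. How long must a motion be if it brings the aircraft back and changes the odometer by a given amount?

Write elements of $\SE$ as pairs $(x,O)\in\R^3\times\SO$, and let $n=Oe_3$ be the axis of the body. Horizontal curves $\gamma:[0,t_1]\to\SE$ and their SR length are given by
\begin{equation}\label{eq:sys}
\dot x=u_3n,\qquad \dot O=O\,[u_4e_1+u_5e_2]_\times,\qquad
l(\gamma)=\int_0^{t_1}\sqrt{u_3^2+u_4^2+u_5^2}\dd t,
\end{equation}
where $[a]_\times v=a\times v$ and $u_3,u_4,u_5\in L_\infty$. The weight $\xi$ of $u_3$ in~\cite{MP} is removed by rescaling $\R^3$. The \emph{front track} $x+n$ has Euclidean length $l(\gamma)$. The \emph{odometer reading} is
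$$U=\int_0^{t_1}u_3\dd t.$$

We call $\gamma$ a \emph{closed motion} if it starts at the identity and $x(t_1)=0$, $n(t_1)=e_3$. Then $O(t_1)$ is a rotation about $e_3$ by an angle $\varphi$, the \emph{roll}. Lifting $O(t)$ to $\SU$ defines $\varphi$ modulo $4\pi$. The values $\varphi=0$ and $\varphi=2\pi$ correspond to contractible and noncontractible closed curves in $\SE$. Our problem is to find the shortest closed motions with given $U$ and $\varphi$, and also with given $U$ alone.

The question comes from the paper of Mashtakov and Popov~\cite{MP}. For geodesics with zero roll momentum $u_6$, they express all extremal controls through the running odometer reading $U(t)$. In their general case $U(t)$ is periodic, so forward and backward travel cancel exactly. We ask what it costs to accumulate a reading. To our knowledge this has not been studied.

The closest earlier work concerns the bicycle model, whose rear and front wheels are $x$ and $x+n$. Its geodesics have elasticae and Kirchhoff rods as front tracks~\cite{ABLMS,BJT}. A closed front track has a M\"obius monodromy~\cite{Foote}, whose multiplier is expressed via $U$ and $\varphi$~\cite{LT,BLPT}. Bor, Hern\'andez-Lamoneda and Tabachnikov~\cite{BHT} show that a planar closed motion has length at least $2\pi$ times the number of turns of $n$, and that it can be arbitrarily short if this number is zero. Figure-eight minimizers are known in the Engel group~\cite{AS}, which is a nilpotent analog of the planar problem.

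We obtain the least length and all minimizers in $\R^3$ for every $(U,\varphi)$. Let $K,E$ be the complete elliptic integrals, let $k\approx0.909$ be the root of $2E(k)=K(k)$, and put
\begin{equation}\label{eq:Phi}
k'=\sqrt{1-k^2},\qquad \omega=4K(k),\qquad
\Phi(l)=\int_0^l\frac{s^2\dd s}{\sqrt{s^4-2(2k^2-1)\omega^2s^2+\omega^4}}.
\end{equation}
One consequence is the sharp inequality $|U|\le\Phi(l)$ for contractible closed horizontal curves of length $l$. Another is the sharp inequality
\begin{equation}\label{eq:free}
|U|\le\begin{cases}\Phi(l),& l\le l_*,\\ \sqrt{l^2-4\pi^2},& l\ge l_*\end{cases}
\end{equation}
for all closed motions. Here $l_*\approx6.40$ is the only positive root of $l^2-\Phi(l)^2=4\pi^2$.

In Section~\ref{sec:2} we write $(U,\varphi)$ as one value of an entire function attached to the front track. In Section~\ref{sec:3} we construct functions of Chebyshev type, each of which is singled out by any one of its values off the real line. In Section~\ref{sec:4} we find the curves that have these functions. Sections~\ref{sec:5} and~\ref{sec:6} solve the problems with given and with free roll. The result is stated in full in Section~\ref{sec:7}.

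\begin{rem}
The optimal curves themselves are known. Closed Kirchhoff rods and the families joining them to circles were described by Ivey and Singer~\cite{IS}, and their spectra by Calini and Ivey~\cite{CI}. System~\eqref{eq:flow} below is a period preserving deformation in the sense of Grinevich and Schmidt~\cite{GS}, and Section~\ref{sec:4} uses standard finite-gap arguments. The comparison in Section~\ref{sec:3} adapts the method of Duffin and Schaeffer~\cite{DS} for functions of exponential type. What is new is the global optimality of these curves and the resulting inequalities. All facts about the rods that we need are proved below.
\end{rem}

\section{Expression for $U$ and $\varphi$ via the front track}\label{sec:2}
For $v\in\C^3$ put $\hat v=\sum v_j\sigma_j$, where $\sigma_j$ are the Pauli matrices. Then $\hat v\hat w=v\cdot w+i\,\widehat{v\times w}$, with the bilinear dot product.

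By a \emph{track} we mean a Lipschitz curve $f:[0,1]\to\R^3$ with $f(0)=f(1)$ and $|\dot f|\le1$. Define its \emph{discriminant} $D_f$ by
\begin{equation}\label{eq:Y}
\dot Y=-\frac{i\lambda}{2}\,\hat{\dot f}\,Y,\qquad Y(0,\lambda)=I,\qquad D_f(\lambda)=\frac12\tr Y(1,\lambda).
\end{equation}
Two tracks are \emph{equivalent} if they differ by an orientation preserving rigid motion and a shift of the starting point. Equivalent tracks have the same discriminant, and $D_{-f}(\lambda)=D_f(-\lambda)$.

We have $\det Y=1$, $\|Y(1,\lambda)\|\le\ee^{|\im\lambda|/2}$, and $Y\in\SU$ for real $\lambda$. Moreover,
\begin{equation}\label{eq:closed}
Y(1,\lambda)=I-\frac{i\lambda}2\big(\hat f(1)-\hat f(0)\big)+O(\lambda^2),
\end{equation}
so $2-2D_f=\det(Y(1,\lambda)-I)=O(\lambda^4)$. Thus $D_f$ belongs to the class $\BB$ of entire functions $F$ such that
$$F(\R)\subset[-1,1],\qquad |F(\lambda)|\le\ee^{|\im\lambda|/2},\qquad F(\lambda)=1+O(\lambda^4)\ \text{ as }\lambda\to0 .$$

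Take a closed motion of length at most $l$, parameterized on $[0,1]$ with constant speed. Its front track is $lf$, where $f$ is a track and
\begin{equation}\label{eq:front}
l\dot f=O(u_5e_1-u_4e_2+u_3e_3).
\end{equation}
The lift $q(t)\in\SU$ of $O(t)$ satisfies $q\hat vq^{-1}=\widehat{Ov}$ and
$$\dot q=-\tfrac i2\,q\,(u_4\sigma_1+u_5\sigma_2),\qquad q(0)=I,\qquad q(1)=\exp(-i\varphi\sigma_3/2).$$
Hence $Z=q^{-1}Y(t,il)$ solves
$$\dot Z=\begin{pmatrix}u_3/2&u_5+iu_4\\0&-u_3/2\end{pmatrix}Z,\qquad Z(0)=I.$$
So $Y(1,il)=q(1)Z(1)$ is upper triangular with diagonal $\ee^{\pm(U-i\varphi)/2}$. This gives the multiplier formula of~\cite{LT,BLPT} in the form
\begin{equation}\label{eq:main}
D_f(il)=\cosh\frac{U-i\varphi}{2}.
\end{equation}

Conversely, let a track $f$ and numbers $l>0$, $U$, $\varphi$ satisfy~\eqref{eq:main}. Then $\ee^{(U-i\varphi)/2}$ is an eigenvalue of $Y(1,il)$. Move $f$ rigidly so that $(1,0)^T$ is a corresponding eigenvector and $lf(0)=e_3$. Solve~\eqref{eq:sys} from the identity with the feedback controls defined by~\eqref{eq:front}. Then $x+n=lf$, and $q(1)=Y(1,il)Z(1)^{-1}$ is unitary and triangular, hence diagonal. We obtain a closed motion with front track $lf$. The upper left entry of $Y(1,il)$ shows that its reading is $U$ and its roll is $\varphi$.

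\section{Expression for the extremal discriminants}\label{sec:3}
Derivatives in a new parameter $\tau$ are denoted by primes. Consider the Cauchy problem
\begin{equation}\label{eq:flow}
\begin{gathered}
\alpha'=\frac{\alpha}{\alpha-c},\qquad \beta'=\frac{\beta}{\beta-c},\qquad\text{where } c=\re(\alpha+\beta),\\
\alpha(0)=\omega(-k'+ik),\qquad \beta(0)=\omega(k'+ik)
\end{gathered}
\end{equation}
for two points of the upper half-plane ($k'$ is the constant from~\eqref{eq:Phi}). Let $[0,\tau_+)$ be its maximal interval of existence. In Section~\ref{sec:5} we show that $\tau_+=2\pi$. We always have $\alpha\ne\beta$, since they solve the same scalar equation. Also
\begin{equation}\label{eq:c}
c'=2+c\,\re\Big(\frac1{\alpha-c}+\frac1{\beta-c}\Big),\qquad c(0)=0,
\end{equation}
so $c>0$ for $\tau>0$. Define a polynomial $R=R_\tau$ and real numbers $b,d,r$ by
$$R=(\lambda-\alpha)(\lambda-\bar\alpha)(\lambda-\beta)(\lambda-\bar\beta)=\lambda^2(\lambda-c)^2+b\lambda^2-2d\lambda+r,$$
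and put
\begin{equation}\label{eq:D}
h=\frac{\lambda(\lambda-c)}{\sqrt R},\qquad \theta=\int_0^\lambda h\dd\lambda,\qquad
D=D_\tau=\cos\frac\theta2,\qquad G=\frac{\sin(\theta/2)}{\sqrt R}.
\end{equation}
On the real line we take $\sqrt R>0$ and integrate along the line.

Each root $\lambda_j$ of $R$ moves with velocity $V(\lambda_j)$, where $V=\lambda/(\lambda-c)$. By~\eqref{eq:c},
\begin{equation}\label{eq:Rflow}
(\partial_\tau+V\partial_\lambda)\ln R=\sum_{j=1}^4\frac{V(\lambda)-V(\lambda_j)}{\lambda-\lambda_j}=\frac{4-2c'}{\lambda-c}.
\end{equation}
It follows that $(\partial_\tau+V\partial_\lambda)\ln h=-\partial_\lambda V$, that is, $\partial_\tau h=-\partial_\lambda(Vh)$. Therefore on every branch
\begin{equation}\label{eq:thetaflow}
\partial_\tau\theta=-\lambda^2/\sqrt R .
\end{equation}
Put $\chi=c'-1$. Multiplying~\eqref{eq:Rflow} by $(\lambda-c)R$ and comparing coefficients, we get
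\begin{equation}\label{eq:coef}
b'=-2c,\qquad d'=b\chi,\qquad r'=-2d+(4d-2bc)\chi,\qquad cr'=2r(\chi-1).
\end{equation}

\textbf{I.} \emph{The functions $D$ and $G$ are entire.}
First let $\tau=0$, so that $R=\lambda^4+2(2k^2-1)\omega^2\lambda^2+\omega^4$. For $0<a<1$ we have
\begin{equation}\label{eq:J}
\int_0^\infty\Big(1-\frac{s^2}{\sqrt{s^4+2(1-2a^2)s^2+1}}\Big)\dd s=2E(a)-K(a).
\end{equation}
Indeed, with $s=\tan(\zeta/2)$ and $\delta=\sqrt{1-a^2\sin^2\zeta}$, the integrand becomes $\mathrm d(s-s\delta)+(\delta-\frac1{2\delta})\dd\zeta$. Legendre's relation and $2E(k)=K(k)$ give $\omega\,(2E(k')-K(k'))=4\pi$. Applying~\eqref{eq:J} with $a=k'$ and with $a=k$, we find
\begin{equation}\label{eq:axes}
\theta(X)=X-4\pi+o(1),\qquad \Phi(X)=X+o(1),\qquad X\to+\infty .
\end{equation}
At infinity $h=1+O(\lambda^{-2})$. So the integral of $h$ from $0$ around the quarter disc of radius $X$ in the first quadrant is
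$$(X-4\pi)+(iX-X)-iX+o(1)=-4\pi+o(1).$$
It does not depend on large $X$, so it equals $-4\pi$. By symmetry the other quadrants give $\pm4\pi$. Each quadrant contains one root, so these four loops generate the fundamental group of $\{R\ne0\}$. Hence the integral of $h$ along every loop based at $0$ lies in $4\pi\Z$. By~\eqref{eq:thetaflow} such integrals are locally constant in $\tau$, so this holds for all $\tau\in[0,\tau_+)$.

Thus the pair $(\theta \bmod 4\pi,\sqrt R)$ is defined up to a common sign, and $D$, $G$ are single-valued. Near a root, $\theta=\theta_0+O(\sqrt R)$, and going around the root replaces $\theta$ by $2\theta_0-\theta$. So $\theta_0\in2\pi\Z$, and $D$, $G$ are bounded there. This proves the claim.

From~\eqref{eq:D} we have
\begin{equation}\label{eq:pell}
D^2+RG^2=1,\qquad \partial_\lambda D=-\tfrac12\lambda(\lambda-c)G,\qquad D=1+O(\lambda^4)\ \text{ as }\lambda\to0.
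\end{equation}
For $\tau=0$ the function $\theta$ is odd on $\R$. So~\eqref{eq:axes} and~\eqref{eq:thetaflow} give
\begin{equation}\label{eq:real}
\theta(\lambda)=\lambda-\tau\mp4\pi+o(1),\qquad\lambda\to\pm\infty .
\end{equation}
Consequently, for complex $|\lambda|>\max(|\alpha|,|\beta|)$ and the branch $\sqrt R\sim\lambda^2$,
\begin{equation}\label{eq:inf}
D=\cos\frac\psi2,\quad \sqrt R\,G=\sin\frac\psi2,\quad
\psi=\lambda-\tau+\int_\infty^\lambda(h-1)\dd\lambda=\lambda-\tau+O(\lambda^{-1}).
\end{equation}
Let $C_j$ be the circle $|\lambda-\tau|=(2j+1)\pi$. As $j\to\infty$, uniformly on $C_j$,
\begin{equation}\label{eq:circles}
\lambda^2G=(1+o(1))\sin\frac{\lambda-\tau}2,\qquad \ee^{|\im\lambda|/2}=O(|\lambda^2G|).
\end{equation}

\textbf{II.} \emph{All zeros of $G$ are real, $\theta(c)>-2\pi$, and $G$ has no zeros in $(0,c]$.}
By~\eqref{eq:circles} and Rouch\'e's theorem, $G$ has $2j-1$ zeros inside $C_j$ for large $j$. By~\eqref{eq:real}, along the real diameter of $C_j$ the function $\theta$ goes from $-(2j-3)\pi+o(1)$ to $(2j-3)\pi+o(1)$. It therefore takes each of $2j-3$ multiples of $2\pi$ an odd number of times, counted with multiplicity. It takes the value $0$ at least three times, since $\theta=O(\lambda^2)$ at the origin. This accounts for all $2j-1$ zeros.

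So all zeros are real, and each nonzero multiple of $2\pi$ is taken exactly once. Now $\theta$ increases from $-\infty$ to $0$ on $(-\infty,0]$ and decreases on $[0,c]$. Hence $-2\pi<\theta<0$ on $(0,c]$.

\textbf{III.} \emph{The circular case.} We add one more triple:
$$R_\circ=\lambda^2(\lambda^2+4\pi^2),\qquad D_\circ=-\cos\frac{\sqrt{\lambda^2+4\pi^2}}2,\qquad
G_\circ=-\frac{\sin\big(\frac12\sqrt{\lambda^2+4\pi^2}\big)}{\lambda\sqrt{\lambda^2+4\pi^2}} .$$
These entire functions satisfy~\eqref{eq:pell}, \eqref{eq:inf} for large $\lambda$, and~\eqref{eq:circles}, with $c=0$, $\tau=2\pi$ and $\psi=\sqrt{\lambda^2+4\pi^2}-2\pi$. The zeros of $G_\circ$ are real and simple.

\textbf{IV.} \emph{Let $D$ be one of $D_\tau$, $D_\circ$. If $F\in\BB$ and $F(il)=D(il)$ for some $l>0$, then $F\equiv D$.}
Consider
$$Q=\frac{F-D}{\lambda^2G}.$$
This function is real on $\R$ and has only real poles. It vanishes at $\pm il$ and is uniformly bounded on the large circles $C_j$. We check that its poles are simple and have negative residues.

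At a zero $s\ne0$ of $G$ we have $D(s)=\pm1$ and
$$\partial_\lambda G(s)=D(s)\,\frac{s(s-c)}{2R(s)},$$
where $s(s-c)>0$ by~II. Since $|F(s)|\le1$, we have $D(s)(F(s)-D(s))\le0$. So $Q$ has at most a simple pole at $s$, with residue $\le0$.

At the origin $F-D=O(\lambda^4)$. The order of $\lambda^2G$ there is $4$ for $\tau>0$ and $3$ in the circular case, so there is no pole. For $\tau=0$ we have $\lambda^2G\sim\lambda^5/(6\omega^4)$ and $D=1+O(\lambda^6)$. The coefficient of $\lambda^4$ in $F$ is $\le0$, so again the pole is at most simple, with residue $\le0$.

The integral of $Q/(\lambda^2+l^2)$ over $C_j$ tends to $0$. Thus
$$\sum_s\frac{\operatorname{res}_sQ}{s^2+l^2}=0,$$
and all the residues vanish. Then $Q$ is entire and bounded, so $Q\equiv Q(il)=0$.

\section{Expression for the extremal front tracks}\label{sec:4}
Let $(R,D,G)$ be one of the triples of Section~\ref{sec:3}. We call a unit speed curve $f:\R\to\R^3$ an \emph{$R$-rod} if $T=\dot f$ and some real vectors $m$, $p$ satisfy
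\begin{equation}\label{eq:rod}
\dot T=T\times m,\quad \dot m=T\times p,\quad \dot p=0,\quad P\cdot P=R,\quad\text{where }P=\lambda^2T+\lambda m+p .
\end{equation}
The three differential equations are those of a Kirchhoff rod. They are equivalent to $\dot P=\lambda T\times P$, so they preserve $P\cdot P$, and their solutions exist for all $t$.

\textbf{I.} \emph{An $R$-rod exists and is unique up to an orientation preserving rigid motion and a shift of $t$.}
For $R_\circ$ we get $p=0$, $T\cdot m=0$, $|m|=2\pi$. This is a circle of length $1$, which we denote by $\Gamma_\circ$.

For $R_\tau$, take initial data with $P=(\re\Pi,\im\Pi,0)$ for real $\lambda$, where $\Pi=(\lambda-\alpha)(\lambda-\beta)$. Denote the resulting rod by $\Gamma_\tau$. For any $R$-rod put $z=T\cdot p$. The condition $P\cdot P=R$ reads
$$T\cdot m=-c,\qquad |m|^2=b+c^2-2z,\qquad m\cdot p=-d,\qquad |p|^2=r .$$
So the Gram matrix of $T,m,p$ is a function of $z$. Its determinant is
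$$g(z)=(b-2z)(r-z^2)-(d-cz)^2=2(z-z_1)(z-z_2)(z-z_3),$$
where $z_1=\re(\alpha\beta)<z_2=\re(\alpha\bar\beta)<z_3=\frac12(|\alpha|^2+|\beta|^2)$. By~\eqref{eq:rod}, $\dot z=\det(T,m,p)$, so $\dot z^2=g$, and $\ddot z=\frac12\partial_zg$. Being bounded, $z$ oscillates between $z_1$ and $z_2$. When $z=z_1$, the vectors $T,m,p$ are coplanar and have the same Gram matrix as the initial data of $\Gamma_\tau$. They therefore differ from these data by a rotation. This proves uniqueness.

The curvature of the rod is given by $\kappa^2=b-2z$. With $\alpha=x_1+iy_1$, $\beta=x_2+iy_2$ and $\nu=\frac12|\alpha-\bar\beta|$, we find
\begin{equation}\label{eq:kappa}
\kappa^2(t)=(y_1+y_2)^2-4y_1y_2\sn^2\big(\nu t,\sqrt{y_1y_2}/\nu\big).
\end{equation}
For $\tau=0$ the vector $m$ stays parallel to $e_2$ and $T\perp e_2$. So $\Gamma_0$ is planar, with curvature $2\omega k\cn(\omega t,k)$. It is Euler's figure-eight elastica.

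\textbf{II.} \emph{An estimate.} Let $P=\lambda^2T+\lambda m+p$ have Lipschitz coefficients on $[0,1]$. Suppose that
$$P\cdot P=R,\qquad \dot P=\lambda\dot f\times P,\qquad \dot f=\rho T,\quad |\rho|\le1,$$
and define $Y$ by~\eqref{eq:Y}. Then $\hat P(t,\lambda)Y=Y\hat P(0,\lambda)$. For large $\lambda$ the matrices $\Pi_\pm=\frac12\big(I\pm\hat P(0,\lambda)/\sqrt R\big)$ are bounded complementary projections of rank one. The matrices $W_\pm=Y\Pi_\pm$ satisfy $\hat PW_\pm=\pm\sqrt R\,W_\pm$. Since $\lambda T=P/\lambda+O(1)$, we get $\dot W_\pm=\big(\mp\frac{i}2\rho\lambda+O(1)\big)W_\pm$. By Gronwall's inequality,
\begin{equation}\label{eq:est}
\|Y(1,\lambda)\Pi_\pm\|\le \mathrm{const}\cdot\Big|\exp\Big(\mp\frac{i\lambda}2\int_0^1\rho\dd t\Big)\Big| .
\end{equation}

\textbf{III.} \emph{An $R$-rod has period $1$ and discriminant $D$.}
Put $M=D-iG\hat P(0,\lambda)$. By~\eqref{eq:pell}, $\det M=1$. On the real line $|GP|^2=1-D^2=O(\lambda^4)$, so $M=I+O(\lambda^2)$ at the origin. By~\eqref{eq:inf}, for large $\lambda$,
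\begin{equation}\label{eq:M}
M=\ee^{-i\psi/2}\,\Pi_++\ee^{i\psi/2}\,\Pi_- .
\end{equation}
Now~\eqref{eq:est} with $\rho=1$ shows that the entire function $Y(1,\lambda)M^{-1}$ is bounded. It equals $I$ at $\lambda=0$, so $Y(1,\lambda)=M$. By~\eqref{eq:closed}, $f(1)=f(0)$. Since $M$ commutes with $\hat P(0,\lambda)$, also $P(1,\lambda)=P(0,\lambda)$. Finally, $D_f=\frac12\tr M=D$.

In particular $\int_0^1z\dd t=0$, and so
\begin{equation}\label{eq:b}
b=\int_0^1\kappa^2\dd t>0 .
\end{equation}

\textbf{IV.} \emph{Every track $f$ with $D_f=D$ is an $R$-rod.}
Write
$$Y(t,\lambda)Y(1,\lambda)Y(t,\lambda)^{-1}=D(\lambda)-i\hat A(t,\lambda).$$
The left side is the matrix $Y(1,\lambda)$ of the same track started at $t$. Hence $A$ is entire in $\lambda$, real for real $\lambda$, and $O(\ee^{|\im\lambda|/2})$. It satisfies $\dot A=\lambda\dot f\times A$ and $A\cdot A=1-D^2=RG^2$.

On the real line $|A|=\sqrt R\,|G|$, and all zeros of $G$ are real. So $P=A/G$ is entire. By~\eqref{eq:circles} it is $O(\lambda^2)$ on the circles $C_j$. Thus $P=\lambda^2T+\lambda m+p$ with real coefficients, Lipschitz in $t$, and $P\cdot P=R$. The coefficient of $\lambda^3$ in $\dot P=\lambda\dot f\times P$ gives $\dot f=\rho T$, with $|\rho|\le1$.

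Here $Y(1,\lambda)$ has the form~\eqref{eq:M}. Take the upper sign in~\eqref{eq:est} and let $\lambda\to+i\infty$. This gives $\int_0^1\rho\dd t\ge1$. So $\rho=1$ almost everywhere, and~\eqref{eq:rod} holds.

\section{Shortest motions with a given roll}\label{sec:5}
\textbf{I.} \emph{The points $\alpha,\beta$ stay bounded, and $\tau_+<\infty$. As $\tau\to\tau_+$,}
\begin{equation}\label{eq:limit}
D_\tau\to D_\circ\ \text{ locally uniformly},\qquad b\to4\pi^2,\qquad bc-d\to0 .
\end{equation}
By~\eqref{eq:flow}, $y_1'=-cy_1/|\alpha-c|^2$, and likewise for $y_2$. So $y_1$ and $y_2$ decrease. By~\eqref{eq:coef} and~\eqref{eq:b}, the quantity $b=y_1^2+y_2^2+2x_1x_2$ decreases and is positive. Hence $x_1x_2$ is bounded.

Suppose that one of $x_1,x_2$ tends to infinity along a sequence. Then the other tends to $0$, and $c\to+\infty$. It follows that $h\to-1$ uniformly on $[c/3,2c/3]$. As $h\le0$ on $[0,c]$, this contradicts $\theta(c)>-2\pi$. So $\alpha,\beta$ are bounded.

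Next, $y_1y_2\to0$. Otherwise the solution stays in a compact subset of its domain, so $\tau_+=\infty$ and $c'\ge2-\mathrm{const}\cdot c$. Then $\liminf c>0$ and $b\to-\infty$, which is impossible.

Take any sequence $\tau\to\tau_+$ along which $\alpha$, $\beta$ and $\tau \bmod 4\pi$ converge. By~\eqref{eq:inf} and the maximum principle, $D$ and $G$ converge locally uniformly to nonconstant functions. We mark limits by an asterisk. They satisfy~\eqref{eq:pell}. The function $G_*$ vanishes at least twice at $0$, and by Hurwitz's theorem it has only real zeros.

The polynomial $R_*$ has a real root $s$, of even multiplicity $\mu\ge2$. Comparing orders at $s$ in the first two identities~\eqref{eq:pell} gives
$$\operatorname{ord}_s\big(\lambda(\lambda-c_*)\big)=\mu-1+\operatorname{ord}_sG_* .$$
This is impossible for $s=0$. So $s=c_*>0$ and $\mu=2$. Since $c=x_1+x_2$, we conclude that $R_*=(\lambda-c_*)^2(\lambda^2+y^2)$ with $y>0$. Passing to the limit in~\eqref{eq:D},
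$$D_*(it)=\cos\tfrac12\big(y-\sqrt{y^2-t^2}\big),\qquad0\le t\le y.$$
By~\eqref{eq:pell}, this differs from $\pm1$ for $0<t<y$ and equals $\pm1$ for $t=y$. Hence $y=2\pi$, which proves~\eqref{eq:limit}. Finally, \eqref{eq:inf} and $D_*=D_\circ$ show that $\tau \bmod 4\pi$ has the single limit point $2\pi$. So $\tau_+$ is finite.

We now put
$$D_{\tau_+}=D_\circ,\qquad \Gamma_{\tau_+}=\Gamma_\circ,\qquad D_{-\tau}(\lambda)=D_\tau(-\lambda),\qquad \Gamma_{-\tau}=-\Gamma_\tau\quad(\tau>0).$$
The functions $D_0$ and $D_\circ$ are even. So $D_\tau$ depends continuously on a point $\tau$ of the circle $\mathbb T$ obtained by gluing the ends of $[-\tau_+,\tau_+]$. Steps \ref{sec:3}.IV and \ref{sec:4}.I--IV, together with the symmetry $f\mapsto-f$, give the following for all $\tau\in\mathbb T$, $l>0$ and all tracks $f$:
\begin{equation}\label{eq:key}
D_f(il)=D_\tau(il)\iff f\text{ is equivalent to }\Gamma_\tau .
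\end{equation}

\textbf{II.} \emph{The map $\Psi(\tau,l)=D_\tau(il)$ is a homeomorphism of $\mathbb T\times(0,\infty)$ onto $\C\setminus\{1\}$, and $\tau_+=2\pi$.}
Applying~\eqref{eq:key} to a constant track, we see that $\Psi\ne1$.

Suppose $\Psi(\tau_1,l_1)=\Psi(\tau,l)$ with $l_1\le l$. By~\eqref{eq:key}, the track $(l_1/l)\Gamma_{\tau_1}$ is equivalent to $\Gamma_\tau$. So $l_1=l$ and $D_{\tau_1}=D_\tau$. The function $1-D_\tau^2$ has two nonreal zeros in the circular case and four otherwise. In the latter case their sum has the sign of $\tau$, and they determine $b(|\tau|)$, which is strictly monotone. Hence $\tau_1=\tau$, and $\Psi$ is injective.

Uniformly in $\tau$, we have $\Psi\to1$ as $l\to0$, and by~\eqref{eq:inf}
$$\Psi=\tfrac12\,\ee^{(l+i\tau)/2}(1+o(1)),\qquad l\to\infty.$$
So the image is closed in $\C\setminus\{1\}$. The map is open by invariance of domain, hence it is a homeomorphism onto $\C\setminus\{1\}$. For large $l$, the Jordan curve $\Psi(\cdot,l)$ winds $\tau_+/(2\pi)$ times around $0$. Therefore $\tau_+=2\pi$.

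\textbf{III.} \emph{Optimality.} Let $(U,\varphi)\ne(0,0)$ in $\R\times\R/4\pi\Z$. By~II there is a unique pair $(\tau,l)$ with
\begin{equation}\label{eq:answer}
D_\tau(il)=\cosh\frac{U-i\varphi}2 .
\end{equation}
By Section~\ref{sec:2}, the curve $l\Gamma_\tau$, with any starting point, can be placed so that it is the front track of a closed motion with reading $U$ and roll $\varphi$. This motion has length $l$.

Now take any closed motion with the same $U$, $\varphi$ and with length at most $l$. Its front track is $lf$, where $D_f(il)=D_\tau(il)$ by~\eqref{eq:main}. By~\eqref{eq:key}, $f$ is equivalent to $\Gamma_\tau$. So $l$ is the least length, and we have found all minimizers.

For closed curves in $\SE$, equation~\eqref{eq:answer} is solved directly. If $\varphi=0$, then $\tau=0$ and $\Phi(l)=|U|$, because $D_0(il)=\cosh(\Phi(l)/2)$. If $\varphi=2\pi$, then $\tau=2\pi$ and $l^2=U^2+4\pi^2$.

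\section{Shortest motions with a free roll}\label{sec:6}
\textbf{I.} \emph{The ratio $d/c$ strictly decreases for $0<\tau<2\pi$.}
Put $S=R(c)=bc^2-2cd+r>0$ and $v=bc-d$. From~\eqref{eq:coef} we obtain
$$
\begin{gathered}
S\chi=r-cd,\qquad S(1-\chi)=cv,\qquad S'=2v(1-\chi)-2d-2c^3,\\
v'=b-2c^2,\qquad v''=-2c(3+2\chi).
\end{gathered}
$$
We have $v(0)=0$, and $v\to0$ as $\tau\to2\pi$ by~\eqref{eq:limit}. At an interior point where $v\le0$ we have $\chi\ge1$, so $v''<0$ and the point is not a minimum. Therefore $v>0$ and $\chi<1$ on $(0,2\pi)$. The linear equation $d'=b(r-cd)/S$ has the positive free term $br/S$, and $d(0)=0$. So $d>0$ on $(0,2\pi)$.

Let $w=c^2(d/c)'=v\chi-d$. Then $w(0)=0$ and $w'=v\chi'-2c^2\chi$. Differentiation of $S(1-\chi)=cv$ gives
$$S\chi'=(2\chi-5)w-4d(2-\chi)+2c^3\chi .$$
Hence
$$w'=\frac{v(2\chi-5)}S\,w-\frac{4vd(2-\chi)}S-2c^2\chi^2 .$$
The coefficients of this linear equation are continuous on $[0,2\pi)$, and its free term is negative for $\tau>0$. So $w<0$, as claimed.

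\textbf{II.} \emph{If $U\ne0$ is given and $\varphi$ is free, every minimizer has $\tau=0$ or $\tau=2\pi$.}
Equation~\eqref{eq:answer} is unchanged by $(U,\varphi)\mapsto(-U,-\varphi)$, so let $U>0$. Define the continuous function
$$\eta(\tau,l)=|\re\zeta|,\qquad\text{where }\cosh(\zeta/2)=D_\tau(il).$$
By Section~\ref{sec:5}, we have to minimize $l$ on the set $\{\eta=U\}$. This set is compact, being the preimage of an ellipse under $\Psi$. Let $(\tau_0,l_0)$ be a minimum point. Since $\eta\to0$ as $l\to0$,
\begin{equation}\label{eq:max}
\eta(\tau,l)\le U=\eta(\tau_0,l_0)\qquad\text{for all }\tau\text{ and all }l\le l_0 .
\end{equation}

As $\eta$ is even in $\tau$, it suffices to exclude $0<\tau_0<2\pi$. We have $D_{\tau_0}(il_0)\ne\pm1$, so $R_{\tau_0}(il_0)\ne0$. Thus near $(\tau_0,l_0)$ we have $\eta=\im\theta(il)$ for a suitable branch of $(\theta,\sqrt R)$. By~\eqref{eq:thetaflow} and~\eqref{eq:D},
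$$\partial_\tau\eta=l^2\,\im\frac1{\sqrt{R(il)}},\qquad \partial_l\eta=-\re\frac{l^2+icl}{\sqrt{R(il)}} .$$
By~\eqref{eq:max}, $\partial_\tau\eta=0$ and $\partial_l\eta\ge0$ at $(\tau_0,l_0)$. So $\sqrt R$ is real and negative there. Consequently, for $\tau$ near $\tau_0$, the derivative $\partial_\tau\eta(\tau,l_0)$ has the sign of
$$\im R(il_0)=2c\,l_0\,(l_0^2-d/c).$$
This vanishes at $\tau_0$, and by~I it is positive for $\tau>\tau_0$. We have reached a contradiction with~\eqref{eq:max}.

\textbf{III.} \emph{Comparison of the two candidates.} The figure-eight has length $l=\Phi^{-1}(|U|)$, and the circle has length $\sqrt{U^2+4\pi^2}$. The former is shorter exactly when $l^2-\Phi(l)^2<4\pi^2$. With the positive square root, put
$$B(l)=\frac{\sqrt{R_0(il)}}l-\Phi(l),\qquad\text{so that}\qquad
\partial_lB=-\frac{\omega^4}{l^2\sqrt{R_0(il)}}<0 .$$
By~\eqref{eq:axes}, $B\to0$ as $l\to\infty$, so $B>0$. Hence $\partial_l(l^2-\Phi^2)=2B\,\partial_l\Phi>0$. Also $\Phi(l)=l-b(0)/(2l)+O(l^{-3})$ by~\eqref{eq:Phi} and~\eqref{eq:axes}. So $l^2-\Phi^2$ strictly increases from $0$ to $b(0)$. Since $b$ strictly decreases to $4\pi^2$, we have $b(0)>4\pi^2$. Thus $l^2-\Phi^2$ passes through $4\pi^2$ at exactly one point $l_*$.

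\section{Conclusion}\label{sec:7}
Sections~\ref{sec:2}--\ref{sec:6} together establish the following result.

\begin{teo}\label{thm1}
Consider system~\eqref{eq:sys} on $\SE$. For $0\le\tau<2\pi$, let $D_\tau$ be the entire function given by~\eqref{eq:flow},~\eqref{eq:D}, and let $\Gamma_\tau$ be the closed Kirchhoff rod~\eqref{eq:rod},~\eqref{eq:kappa} of length $1$; thus $\Gamma_0$ is Euler's figure-eight. Let $D_{2\pi}=D_\circ$, and let $\Gamma_{2\pi}$ be the circle of length $1$. For $0<\tau<2\pi$ let $D_{-\tau}(\lambda)=D_\tau(-\lambda)$ and $\Gamma_{-\tau}=-\Gamma_\tau$.
\begin{enumerate}
\item For every $(U,\varphi)\ne(0,0)$ in $\R\times\R/4\pi\Z$, the equation
$$D_\tau(il)=\cosh\frac{U-i\varphi}2$$
has exactly one solution $\tau\in(-2\pi,2\pi]$, $l>0$. The least length of a closed motion with reading $U$ and roll $\varphi$ is $l$. Such a motion is shortest if and only if its front track is $l\Gamma_\tau$, up to an orientation preserving rigid motion, the starting point and a monotone change of time. Every pair $(\tau,l)$ and every starting point occur.
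\item A closed horizontal curve of length $l$ in $\SE$ satisfies $|U|\le\Phi(l)$ if it is contractible, and $U^2+4\pi^2\le l^2$ if it is not. For $l>0$, equality holds exactly when the front track is, respectively, Euler's figure-eight or a circle, traversed once. Both equalities are attained for every $U\ne0$.
\item Let $U\ne0$ be given and the roll be free. Put $U_*=\Phi(l_*)\approx1.20$, where $l_*$ is the only positive root of $l^2-\Phi(l)^2=4\pi^2$. The shortest closed motions are the figure-eight motions of item~2 if $|U|<U_*$, the circular ones if $|U|>U_*$, and both if $|U|=U_*$. In particular, inequality~\eqref{eq:free} holds for all closed motions and is sharp for every $l$.
\end{enumerate}
\end{teo}

\begin{rem}
The case $U=0$ of item~1 is the isoperimetric inequality on the sphere: $l^2\ge\varphi(4\pi-\varphi)$ for $0\le\varphi\le4\pi$. The noncontractible bound in item~2 also follows from this classical case and Minkowski's inequality. By Section~\ref{sec:2}, item~3 has the following meaning for the bicycle model. Among closed curves of length $l$ in $\R^2$ or $\R^3$, the largest modulus of a multiplier of the monodromy is the exponential of the right side of~\eqref{eq:free}.
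\end{rem}

\begin{rem}
Inequality~\eqref{eq:free} also holds, and is sharp, for closed curves $(x,n)$ in $\R^N\times S^{N-1}$, $N\ge2$, with $\dot x=un$, $U=\int u\dd t$ and length $\int\sqrt{u^2+|\dot n|^2}\dd t$. The optimal motions above are planar, so it suffices to reduce $N>3$ to $N=3$. This is done as for geodesics in~\cite{BJT}.

For $U\ne0$ a minimizer exists by Filippov's theorem. In the Pontryagin maximum principle, let $p$ and $p_0$ be the constant momenta of $x$ and $U$. An abnormal extremal has $(p,p_0)\ne0$, $p\cdot n+p_0=0$ and $u\,(p-(p\cdot n)n)=0$. Then $p_0U=-p\cdot\int un\dd t=0$, so $p_0=0$ and $u=0$, contrary to $U\ne0$. A normal extremal satisfies
$$u=p\cdot n+p_0,\qquad \ddot n=-|\dot n|^2n-u\,(p-(p\cdot n)n).$$
So $n$ and $x-x(0)$ stay in the span of $n(0)$, $\dot n(0)$ and $p$.
\end{rem}

The same problem for motions whose final position or axis differs from the initial one is not treated here.

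\end{document}
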